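# An exponential lower bound for testing copositivity by simplicial partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix can be proved copositive by partitioning the standard simplex into simplices and checking membership in a tractable cone on each of them. We prove a lower bound on the size of such partitions. It assumes no branching rule, and the simplices need not meet face to face. For almost all graphs on $n$ nodes, certifying the usual clique matrix with any subset of the semidefinite-plus-nonnegative cone takes at least $1.15^n$ simplices, even if the entries on non-edges are changed arbitrarily. For the same graphs and a suitable penalty on non-edges, the optimal size is $(\beta+o(1))^n$, where $1.15<\beta<1.84$ is a geometric constant. This holds for every cone between the cone $\mathcal H$ of Sponsel, Bundfuss and Dür and the semidefinite-plus-nonnegative cone.

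**Keywords** Copositive matrices · Maximum clique problem · Simplicial partition · Lower bound · Brouwer degree

**Mathematics Subject Classification** 15B48 · 05C69 · 52B45 · 90C20 · 90C60

## 1 Introduction

A symmetric matrix $A$ is copositive if $x^TAx\ge 0$ whenever $x\ge0$. Membership in the cone $\mathcal C$ of these matrices is co-NP-complete [16], and the maximum clique problem is a standard source of hard instances. Let $G$ be a graph on $n$ nodes with adjacency matrix $A_G$ and clique number $\omega$, and let $E=ee^T$ be the all-ones matrix. By [15, 8],

$$B_\lambda=\lambda(E-A_G)-E \tag{1}$$

is copositive if and only if $\lambda\ge\omega$.

Bundfuss and Dür [7] test copositivity by splitting the standard simplex until $V^TAV$ is nonnegative for the vertex matrix $V$ of every piece. Sponsel, Bundfuss and Dür [19] replace the nonnegative cone $\mathcal N$ by an arbitrary set $\mathcal M\subseteq\mathcal C$. They study $\mathcal S^++\mathcal N$, where $\mathcal S^+$ is the positive semidefinite cone, and introduce the cheaper cone

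$$\mathcal H=\{A: S(A)\in\mathcal S^+\}.$$

Here $S(A)$ is obtained from $A$ by setting its positive off-diagonal entries to zero, so that $\mathcal N\subseteq\mathcal H\subseteq\mathcal S^++\mathcal N$. They also replace $B_\lambda$ by $B_\lambda+\rho E$ with $0<\rho<1/\omega$, which is strictly copositive for $\lambda\ge\omega$. Further subcones of $\mathcal S^++\mathcal N$ are proposed in [20], and the test with $\mathcal S^++\mathcal N$ reappears in the disjunctive certificates of [1].

The larger cones are motivated by a lower bound. If $\mathcal M=\mathcal N$, simplices are split along edges, and the test accepts $B_\lambda$, then every clique of $G$ occurs as the support of a vertex [19, Theorem 3.1]. We are not aware of a published extension to larger cones or to arbitrary partitions. One might therefore hope to do better by changing the cone, the way of splitting, or the matrix (1).

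We show that, for almost all graphs, no simplicial partition with $\mathcal M\subseteq\mathcal S^++\mathcal N$ even matches the enumeration of cliques. These graphs have only $n^{O(\log n)}$ cliques, but every partition certifying $B_\omega+\rho E$ has at least $1.15^n$ simplices. Changing the entries on non-edges does not help.

The reason is geometric. If $d(\Delta)$ is the number of unit vectors that a piece $\Delta$ does not contain, then every simplicial partition $\mathcal P$ of the standard simplex satisfies

$$\sum_{\Delta\in\mathcal P}\Big(\frac{\sqrt3}{2}\Big)^{d(\Delta)}\ge1. \tag{2}$$

We prove (2) in Sect. 2 and derive the lower bounds in Sect. 3. In Sect. 4 we penalize the non-edges and show that the best constant in (2) then gives the exact exponential growth rate for random graphs. This rate is the same for $\mathcal H$ as for $\mathcal S^++\mathcal N$, and edge bisection does not attain it.

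## 2 Corners of simplicial partitions

### 2.1 Idea and notation

Let $\Delta^S=\operatorname{conv}\{e_1,\dots,e_n\}$. A *simplex* $\Delta$ is the convex hull of $n$ affinely independent points of $\Delta^S$. They form the columns of a nonnegative nonsingular matrix $V_\Delta$. As in [19], a *simplicial partition* is a finite family of simplices with union $\Delta^S$ and pairwise disjoint relative interiors. Two pieces need not intersect in a common face.

A unit vector that lies in $\Delta$ is a vertex of $\Delta$. We call it, and also its index, a *corner* of $\Delta$. Thus $\Delta$ has $n-d(\Delta)$ corners.

**Theorem 2.1** *Inequality (2) holds for every $n$ and every simplicial partition $\mathcal P$ of $\Delta^S$.*

Let $\beta$ be the largest number $b\geq 1$ such that $\sum_{\Delta\in\mathcal P}b^{-d(\Delta)}\ge1$ for all simplicial partitions in all dimensions. Cut the four corners off a tetrahedron at the edge midpoints, and divide the remaining octahedron into four tetrahedra. The resulting sum $4b^{-3}+4b^{-4}$ is less than $1$ for $b=1.84$. With Theorem 2.1 this gives

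$$1.15<2/\sqrt3\le\beta<1.84. \tag{3}$$

For face-to-face triangulations, Theorem 2.1 follows from a deformation of the kind used by Bliss and Su [6]. Move every vertex to the barycenter of the smallest face of $\Delta^S$ containing it. The moved simplices still cover $\Delta^S$, and Hadamard's inequality bounds their relative volumes by $2^{-d(\Delta)/2}$. As noted in [6], this method breaks down when the pieces do not meet face to face. For general polytopes, such partitions can be smaller than triangulations [5].

A direct comparison of volumes fails too. The $n$ simplices $\{x\in\Delta^S:x_j\ge1/n\}$ have one corner each and cover $\Delta^S$. Hence every probability measure gives mass at least $1/n$ to one of them.

We therefore use an additive invariant that can take either sign. A similar strategy, based on parity, was used for partitions into boxes in [3]. Our invariant detects the following property. For a simplex $\Delta$, let

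- $I(\Delta)$ be the set of coordinates in which at least two vertices of $\Delta$ are positive;
- $J(\Delta)$ be the set of coordinates that are neither in $I(\Delta)$ nor corners of $\Delta$.

**Proposition 2.2** *Every simplicial partition contains a simplex $\Delta$ with $|J(\Delta)|\le|I(\Delta)|$.*

The overlapping simplices above have $|I|=1$ and $|J|=n-1$, so disjointness is essential. Theorem 2.1 will follow by applying the proposition on every face of $\Delta^S$.

### 2.2 An additive degree

In this subsection, a *cone* is generated by finitely many nonnegative vectors; the cone $\{0\}$ is allowed. Let $\Pi_K$ be the Euclidean projection onto a cone $K$. For $w\in\mathbb R^n$ put

$$x=\Pi_K(w),\qquad z=x-w.$$

Then $z^Tx=0$, and $z^Tv\ge0$ for all $v\in K$. So if $x=\sum_v c_vv$ is a nonnegative combination of generators of $K$, we have

$$c_v\,z^Tv=0\quad\text{for every } v. \tag{4}$$

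For a vector $a>0$, define a continuous map $F_{K,a}:\mathbb R^n\to\mathbb R^n$ by

$$F_{K,a}(w)_j=x_j\,(a_j+|z_j|).$$

Call a vector $p>0$ *generic* if $\sigma^Tp\ne0$ for all nonzero $\sigma\in\{-1,0,1\}^n$. We will use the standard properties of the Brouwer degree and the piecewise linearity of $\Pi_K$; see [10, Chaps. 2 and 4].

**Lemma 2.3** *Let $p$ be generic, and let $a$ range over a compact set of positive vectors. Then the solutions $w$ of $F_{K,a}(w)=p$ form a bounded set.*

*Proof* At a solution, $x_j=p_j/(a_j+|z_j|)$, so $x$ is bounded. Suppose that $z$ is unbounded along a sequence of solutions. After passing to a subsequence, there is a nonempty set $Z$ such that $z_j$ is bounded for $j\notin Z$, while for $j\in Z$ it has a fixed sign $\sigma_j$ and $|z_j|\to\infty$. For $j\in Z$ we get $x_j\to0$ and $x_jz_j\to\sigma_jp_j$.

Let $R$ be the set of generators that have a positive entry in $Z$. Since $c_vv_j\le x_j$, we have $c_v\to0$ for $v\in R$. By (4),

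$$\sum_{j\in Z}x_jz_j=\sum_{v\in R}c_v\sum_{j\in Z}v_jz_j=-\sum_{v\in R}c_v\sum_{j\notin Z}v_jz_j\longrightarrow0 .$$

Thus $\sum_{j\in Z}\sigma_jp_j=0$, which contradicts genericity. □

For generic $p$, let $\deg_p(K)$ be the degree of $F_{K,a}$ at $p$ over a sufficiently large ball. By Lemma 2.3 and homotopy invariance, it is well defined and does not depend on $a$. For $K=\mathbb R^n_+$ and $a=e$, the map is $w\mapsto\max(w,0)$. Hence

$$\deg_p(\mathbb R^n_+)=1. \tag{5}$$

The next lemma shows that the degree respects linear relations among indicator functions. Its first step is the additivity of the nearest-point map, which also underlies the theory of support measures [18, Chap. 4].

**Lemma 2.4** *Let $K_1,\dots,K_N$ be cones and $m_1,\dots,m_N$ integers with $\sum_l m_l\mathbf 1_{K_l}=0$. Then $\sum_l m_l\deg_p(K_l)=0$ for almost all $p>0$.*

*Proof* We first show that for all $w,x\in\mathbb R^n$,

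$$\sum_{l:\ \Pi_{K_l}(w)=x}m_l=0. \tag{6}$$

The Euler characteristic is a linear functional that takes the value $1$ on the indicator function of every nonempty closed convex set [4, Sect. I.7]. Consequently, for every compact convex set $D$, the cones that meet $D$ have total coefficient zero. In particular, this holds for the cones containing $x$.

Call $K_l$ *bad* if it contains $x$ but $\Pi_{K_l}(w)\ne x$. By convexity, a bad cone has points arbitrarily near $x$ that are closer to $w$ than $x$ is. Choose $\eta>0$ so that the closed ball of radius $\eta$ about $x$ misses all cones not containing $x$. For small $\delta>0$, the set

$$D=\{y:\ \|y-x\|\le\eta,\ \|y-w\|\le\|x-w\|-\delta\}$$

meets exactly the bad cones. So they also have total coefficient zero, and subtraction gives (6).

Now choose finitely many hyperplanes such that, on each open cell $\Omega$ of their arrangement, every $\Pi_{K_l}$ is linear and every coordinate of $\Pi_{K_l}(w)-w$ has constant sign. Each map $F_l=F_{K_l,e}$ is locally Lipschitz, and it is polynomial on each cell. The images of the hyperplanes and the critical values on the cells therefore form a null set. For generic $p$ outside this set,

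$$\deg_p(K_l)=\sum_\Omega\ \sum_{w\in\Omega,\ F_l(w)=p}\operatorname{sign}\det F_l'(w).$$

Fix $\Omega$, and group the indices $l$ according to the linear map that represents $\Pi_{K_l}$ on $\Omega$. The inner sum is the same for all members of a group. Pick $w\in\Omega$ at which the different linear maps take different values. By (6), the coefficients in each group add up to zero. Summing over groups and cells proves the lemma. □

**Lemma 2.5** *Let $\Delta$ be a simplex with $|J(\Delta)|>|I(\Delta)|$, and let $p$ be generic with $1\le p_j<1+1/n$ for all $j$. Then $\deg_p(K)=0$ for every cone $K$ generated by a subset of the vertices of $\Delta$.*

*Proof* Write $I=I(\Delta)$ and $J=J(\Delta)$. The assumptions give

$$\sum_{j\in J}p_j>\sum_{i\in I}p_i. \tag{7}$$

For $j\notin I$, exactly one vertex $v^j$ of $\Delta$ is positive in coordinate $j$. These vertices are distinct, since otherwise $V_\Delta$ would have two proportional rows. So $v^j$ is supported in $I\cup\{j\}$. If $j\in J$, then $v^j\ne e_j$, and $v^j$ has a positive entry in $I$.

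Put $a_i=\tau$ for $i\in I$ and $a_j=1$ otherwise. It suffices to show that $F_{K,a}(w)=p$ has no solution when $\tau$ is large. Suppose that $w$ is a solution, and write $x=\sum_v c_vv$, where $c_v=0$ for the vertices that are not generators of $K$. For $j\in J$ we have $x_j=c_{v^j}v^j_j$, so (4) yields

$$\sum_{j\in J}x_j|z_j|\le\sum_{j\in J}c_{v^j}\sum_{i\in I}v^j_i|z_i|\le\sum_{i\in I}x_i|z_i|\le\sum_{i\in I}p_i. \tag{8}$$

On the other hand, $c_{v^j}v^j_i\le x_i\le p_i/\tau$ for $i\in I$. Since $v^j$ has a positive entry in $I$, it follows that $x_j=O(1/\tau)$ for $j\in J$, with a constant depending only on $\Delta$ and $p$. Therefore

$$\sum_{j\in J}x_j|z_j|=\sum_{j\in J}(p_j-x_j)\ge\sum_{j\in J}p_j-O(1/\tau).$$

For large $\tau$ this contradicts (7) and (8). □

*Proof (of Proposition 2.2)* We turn the partition $\mathcal P$ into an exact identity by making its pieces half-open, as in [14]. Choose $y>0$ such that no vector $V_\Delta^{-1}y$ with $\Delta\in\mathcal P$ has a zero entry.

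Fix $x\in\mathbb R^n$. For all small $\varepsilon>0$, the point $x+\varepsilon y$ avoids the boundaries of the cones over the pieces. It lies in exactly one of these cones if $x\ge0$, and in none otherwise. Hence

$$\mathbf 1_{\mathbb R^n_+}(x)=\sum_{\Delta\in\mathcal P}\mathbf 1[V_\Delta^{-1}x\ge0]\prod_{k:\ (V_\Delta^{-1}y)_k<0}\Big(1-\mathbf 1[(V_\Delta^{-1}x)_k=0]\Big).$$

Expanding the products expresses $\mathbf 1_{\mathbb R^n_+}$ as an integer combination of indicator functions of cones, each generated by some of the vertices of one piece.

Apply Lemma 2.4 to this identity, with $p$ in the range required by Lemma 2.5. If every piece had $|J(\Delta)|>|I(\Delta)|$, all cones on the right would have degree zero. This contradicts (5). □

### 2.3 Counting faces

Proposition 2.2 provides one piece for each face of $\Delta^S$. We now show that a piece with few corners can serve only an exponentially small fraction of the faces.

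*Proof (of Theorem 2.1)* Let $\Delta\in\mathcal P$. Since $V_\Delta$ is nonsingular, its vertices can be numbered $v^1,\dots,v^n$ so that $v^j_j>0$ for all $j$. Form a digraph on $\{1,\dots,n\}$ with an arc $j\to i$ whenever $i\ne j$ and $v^j_i>0$. The nodes without outgoing arcs are exactly the corners.

Call a set $W$ of nodes *closed* for $\Delta$ if no arc leaves it. For closed $W$, let $I_W$ consist of the nodes of $W$ that receive an arc from $W$. Let $J_W$ consist of the other nodes of $W$ that are not corners. Put

$$h_\Delta(W)=2^{(|I_W|-|J_W|)/2},$$

and put $h_\Delta(W)=0$ if $W$ is not closed.

*Step 1: Every $W$ satisfies $h_\Delta(W)\ge1$ for some $\Delta\in\mathcal P$.*

This is clear for $W=\emptyset$, so let $W\neq\emptyset$. The facets of pieces that lie in a given facet of $\Delta^S$ form a simplicial partition of that facet. Indeed, they are closed and cover a dense subset of it. Also, a common relative interior point of two of them would give common interior points of two pieces.

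By repeating this observation, we obtain a simplicial partition of $\operatorname{conv}\{e_j:j\in W\}$ whose members are faces of pieces of $\mathcal P$. Proposition 2.2, applied in $\mathbb R^W$, selects a face of some $\Delta\in\mathcal P$. This face has $|W|$ vertices, all supported in $W$, so they are the $v^j$ with $j\in W$. Thus $W$ is closed for $\Delta$. The sets $I$ and $J$ of the face are $I_W$ and $J_W$, and therefore $h_\Delta(W)\ge1$.

*Step 2: Every $\Delta$ satisfies $\sum_W h_\Delta(W)\le2^{\,n-d(\Delta)}\,3^{\,d(\Delta)/2}$.*

A closed set is a union of strongly connected components. Order the components so that all arcs between them point forward. Build $W$ by deciding, in this order, whether to include each component. A component is *forced* if it receives an arc from one already included; it must then be included.

An omitted component contributes the factor $1$ to $h_\Delta(W)$. The factor of an included component depends only on earlier decisions. The factors of the permitted choices add up as follows.

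| Component | Forced | Not forced | Upper bound |
|---|---|---|---|
| a corner | $\sqrt2$ | $2$ | $2$ |
| a single node that is not a corner | $\sqrt2$ | $1+1/\sqrt2$ | $\sqrt3$ |
| $k\ge2$ nodes | $2^{k/2}$ | $1+2^{k/2}$ | $3^{k/2}$ |

Components of the last type contain no corner. Multiplying the upper bounds proves Step 2.

The two steps together give

$$2^n\le\sum_{\Delta\in\mathcal P}\sum_Wh_\Delta(W)\le\sum_{\Delta\in\mathcal P}2^{\,n-d(\Delta)}\,3^{\,d(\Delta)/2},$$

which is (2). □

## 3 The bound and the maximum clique problem

### 3.1 Hereditary test cones

A family of simplices with union $\Delta^S$ *certifies $A$ with $\mathcal M$* if $V_\Delta^TAV_\Delta\in\mathcal M$ for each member $\Delta$. For $\mathcal M\subseteq\mathcal C$, this proves that $A$ is copositive. A *bisection partition* is obtained from $\{\Delta^S\}$ by repeatedly splitting a piece in two at a point of one of its edges.

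We regard $\mathcal M$ as a set of matrices of all orders. Call it *hereditary* if it is closed under taking principal submatrices and under permuting rows and columns simultaneously. The cones $\mathcal N$, $\mathcal H$ and $\mathcal S^++\mathcal N$ are hereditary, and so is each level of Parrilo's hierarchy [17]. Let $t_{\mathcal M}(A)$ be the largest order of a principal submatrix of $A$ that lies in $\mathcal M$, or $0$ if there is none.

**Theorem 3.1** *Let $\mathcal M$ be hereditary and $t=t_{\mathcal M}(A)$. Every simplicial partition that certifies $A$ with $\mathcal M$ has at least*

$$\beta^{\,n-t}\ge(2/\sqrt3)^{\,n-t}$$

*simplices. Every bisection partition that does so has at least $2^{n-t}$ simplices.*

*Proof* The principal submatrix of $A$ indexed by the corners of $\Delta$ is also a principal submatrix of $V_\Delta^TAV_\Delta$. Hence $d(\Delta)\ge n-t$ for every piece, and the first claim follows from the definition of $\beta$ and (3).

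In a bisection, each of the two new pieces loses at most one corner. So $\sum_\Delta2^{-d(\Delta)}$ never falls below its initial value $1$. This gives the second claim. □

For $\mathcal M=\mathcal N$ and $\lambda\ge\omega$, the number $t_{\mathcal N}(B_\lambda)$ is the stability number of $G$. The complete graph therefore needs at least $(2/\sqrt3)^{n-1}$ simplices in every partition, however large $\lambda$ is. This is a counterpart of [19, Theorem 3.1] with no assumption on the splitting.

For any other hereditary cone, a single graph that fails the initial test leads to exponential behavior.

**Corollary 3.2** *Let $\mathcal M$ be hereditary, and suppose that $B_\lambda+\rho E\notin\mathcal M$ for some graph $G_0$. Let $G$ consist of $m$ disjoint copies of $G_0$. Then every simplicial partition that certifies the matrix $B_\lambda+\rho E$ of $G$ with $\mathcal M$ has at least $(2/\sqrt3)^m$ simplices.*

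*Proof* A principal submatrix in $\mathcal M$ must omit a node from each copy. □

The bisection bound is sometimes exact. For the matrix $B_2$ of the five-cycle, $t_{\mathcal H}=3$ and $t_{\mathcal S^++\mathcal N}=4$. The bisection trees thus have at least seven and three nodes, respectively. These are the iteration counts reported in [19, Table 2].

### 3.2 Random and pseudorandom graphs

It is known that the entries of a clique matrix on non-edges can be varied [12]. We allow them to be arbitrary. A *$\kappa$-formulation* for $G$, where $\kappa\ge1$, is a positive multiple of a symmetric matrix with entries $\kappa-1$ on the diagonal and $-1$ on the edges of $G$.

If a $\kappa$-formulation is copositive, then $\omega\le\kappa$, as the incidence vector of a maximum clique shows. For $0\le\rho<1$, the matrix $B_\lambda+\rho E$ is a $\kappa$-formulation with $\kappa=\lambda/(1-\rho)$. In particular, $\kappa\le2\omega$ when $\lambda=\omega\ge2$ and $0\le\rho<1/\omega$.

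Using the spectral norm, define

$$r(G)=\inf_{q>0}\frac{\|A_G-qE\|}{q}.$$

The next proof estimates $t_{\mathcal S^++\mathcal N}$ by the argument behind Hoffman's eigenvalue bound [13].

**Theorem 3.3** *Let $A$ be a $\kappa$-formulation for $G$, and let $\mathcal M\subseteq\mathcal S^++\mathcal N$. Every simplicial partition that certifies $A$ with $\mathcal M$ has at least $\beta^{\,n-\kappa r(G)}$ simplices. For bisection partitions, $\beta$ can be replaced by $2$.*

*Proof* We may assume that $\mathcal M=\mathcal S^++\mathcal N$ and that the positive multiple is $1$. Let $T\ne\emptyset$ index a principal submatrix $A[T]\in\mathcal S^++\mathcal N$. Fix $q>0$ and put $\theta=\|A_G-qE\|$.

The matrix $X=A_G+\theta\,\mathrm{Id}$ is nonnegative. It is also positive semidefinite, since $X\succeq qE$. Hence

$$0\le\langle A[T],X[T]\rangle=(\kappa-1)\theta|T|-e^TA_G[T]e\le\kappa\theta|T|-q|T|^2 .$$

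So $|T|\le\kappa\theta/q$ for every $q$. This gives $t_{\mathcal M}(A)\le\kappa r(G)$, and Theorem 3.1 applies. □

We use two families of examples.

- For the random graph $G(n,1/2)$, with probability tending to one, $\|A_G-E/2\|\le2\sqrt n$ by [11] and $\omega\le2\log_2n$ by a first moment count. In that event $r(G)\le4\sqrt n$.
- For infinitely many $n$, Alon [2] constructs a triangle-free regular graph of degree $\Theta(n^{2/3})$ whose other eigenvalues are $O(n^{1/3})$ in absolute value. Taking $q$ to be the degree divided by $n$ gives $r(G)=O(n^{2/3})$.

In both cases, for large $n$, at least $1.15^n$ simplices are needed to certify any $\kappa$-formulation with $\kappa\le2\omega$ using $\mathcal S^++\mathcal N$. For random graphs this remains true for every $\kappa=o(\sqrt n)$, far above the clique number.

## 4 How far the test can be improved

We now show that Theorem 3.3 has the right exponential rate on these graphs, and that $\mathcal H$ suffices to attain it.

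### 4.1 A penalty on non-edges

Let $n\ge2$, let $\bar A_G=E-\mathrm{Id}-A_G$, and fix $0<\rho<1/\omega$. Define

$$\hat B_\lambda=B_\lambda+\rho E+\frac{n^2}{\rho}\,\bar A_G .$$

This matrix is copositive for $\lambda\ge\omega$. For an integer $\lambda<\omega$, its quadratic form has the value $\lambda/\omega-1+\rho<0$ at the barycenter of a maximum clique. So it determines $\omega$ just as the shifted matrix of [19] does.

Call a point $v\in\Delta^S$ *penalized* if $v_iv_j\ge1/(2n)$ for two distinct non-adjacent nodes $i$ and $j$.

**Lemma 4.1** *Suppose that the corners of a simplex $\Delta$ form a clique and that all its other vertices are penalized. Then $V_\Delta^T\hat B_\omega V_\Delta\in\mathcal H$.*

*Proof* Put $Y=V_\Delta^T\hat B_\omega V_\Delta$. Since $V_\Delta^TEV_\Delta=E$, we have

$$Y+(1-\rho)E=V_\Delta^T\big(\omega\,\mathrm{Id}+(\omega+n^2/\rho)\bar A_G\big)V_\Delta .$$

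This matrix is nonnegative. Its diagonal entry is $\omega$ at a corner and at least $n/\rho$ at a penalized vertex. Let $D$ be the diagonal matrix with the values $\omega$ and $n/\rho$ in these positions. Then $S(Y)\ge D-(1-\rho)E$ entrywise.

There are at most $\omega$ corners, so $\sum_i1/D_{ii}\le1+\rho$. The off-diagonal entries of $S(Y)$ are nonpositive. For $y\in\mathbb R^n$, the Cauchy–Schwarz inequality therefore gives

$$y^TS(Y)y\ge|y|^TS(Y)|y|\ge y^TDy-(1-\rho)\|y\|_1^2\ge\rho^2\,y^TDy\ge0. \qquad\square$$

### 4.2 Optimal partitions

**Theorem 4.2** *Consider a sequence of graphs with $n\to\infty$, $\omega=n^{o(1)}$ and $\omega\,r(G)=o(n)$. Let $\mathcal H\subseteq\mathcal M\subseteq\mathcal S^++\mathcal N$.*

1. *The smallest simplicial partition that certifies $\hat B_\omega$ with $\mathcal M$ has $(\beta+o(1))^n$ simplices.*
2. *The smallest bisection partition that does so has $(2+o(1))^n$ simplices.*

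*No $\kappa$-formulation with $\kappa=O(\omega)$ achieves a smaller exponential rate in either case.*

The hypotheses hold for Alon's graphs and, with probability tending to one, for $G(n,1/2)$.

*Proof* A graph without edges has $r(G)=n$, so $\omega\ge2$ for large $n$. Thus $\hat B_\omega$ is a $\kappa$-formulation with $\kappa\le2\omega$, and all lower bounds follow from Theorem 3.3.

For the upper bound in part 2, whenever a piece has two non-adjacent corners, split the edge between them at its midpoint. The midpoint is penalized, and both new pieces have one corner fewer. Started from a simplex with $c$ corners, this procedure produces at most $2^c$ pieces, and the corners of each form a clique. Started from $\Delta^S$, it gives a certificate by Lemma 4.1.

For part 1, fix $b>\beta$. By the definition of $\beta$, there are an integer $k$ and a simplicial partition $\mathcal Q$ of the standard simplex in $\mathbb R^k$ with

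$$\sum_{\Gamma\in\mathcal Q}b^{-d(\Gamma)}<1. \tag{9}$$

In particular, $d(\Gamma)\ge1$ for all $\Gamma\in\mathcal Q$. For large $n$, every vertex in $\mathcal Q$ other than a unit vector has two coordinates with product at least $1/(2n)$.

Start from $\{\Delta^S\}$. Whenever a piece $\Delta$ has $k$ pairwise non-adjacent corners, divide the face they span according to $\mathcal Q$. Join each part to the other $n-k$ vertices of $\Delta$. This partitions $\Delta$, and all new vertices are penalized.

The new piece corresponding to $\Gamma$ misses $d(\Delta)+d(\Gamma)$ unit vectors, so the process stops. By (9), the sum of $b^{-d}$ over all pieces stays at most $1$. Hence there are at most $b^n$ pieces at the end.

The corners of a final piece contain neither $k$ pairwise non-adjacent nodes nor a clique of size $\omega+1$. By the Erdős–Szekeres bound on Ramsey numbers [9], there are fewer than

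$$\binom{k+\omega-1}{k-1}\le(k+\omega)^k=n^{o(1)}$$

of them. Finish each piece by the midpoint procedure above. By Lemma 4.1, the resulting partition certifies $\hat B_\omega$ with $\mathcal H$, and it has at most $b^n2^{o(n)}$ simplices. Since $b>\beta$ was arbitrary, part 1 follows. □

### 4.3 Overlapping simplices

A certificate remains valid if its simplices overlap. The following example shows that the lower bounds above then fail. In particular, they cannot be proved by an argument that applies equally to covers.

**Proposition 4.3** *For every graph with $n\ge2$ nodes, there is a family of at most $n^\omega$ possibly overlapping simplices that certifies $\hat B_\omega$ with $\mathcal H$.*

*Proof* Let $(j_1,\dots,j_m)$ be an ordering of a maximal clique $C$. For $k\notin C$, let $j(k)$ be the first node in this list that is not adjacent to $k$. Take the simplex with vertices

$$e_j\quad(j\in C),\qquad u^k=\frac{n-1}{n}\,e_k+\frac1n\,e_{j(k)}\quad(k\notin C).$$

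It satisfies the assumptions of Lemma 4.1. The lists have length at most $\omega$ and none is an initial segment of another, so there are at most $n^\omega$ such simplices.

Given $x\in\Delta^S$, build a list greedily. At each step, choose a node with largest $x_j$ among those adjacent to all nodes chosen so far. Then $x_{j(k)}\ge x_k$ for all $k\notin C$. Hence all coefficients in

$$x=\sum_{k\notin C}\frac{n\,x_k}{n-1}\,u^k+\sum_{j\in C}\Big(x_j-\frac1{n-1}\sum_{k:\ j(k)=j}x_k\Big)e_j$$

are nonnegative, and $x$ lies in the corresponding simplex. □

## 5 Conclusion

If every piece of a simplicial partition misses $d$ of the unit vectors, the number of pieces is exponential in $d$. For the maximum clique problem on random graphs, this limits every partition test with $\mathcal M\subseteq\mathcal S^++\mathcal N$, whatever entries are placed on the non-edges. Once the non-edges are penalized, $\mathcal H$ attains the optimal rate $\beta$, and passing to $\mathcal S^++\mathcal N$ saves at most a factor $2^{o(n)}$. Replacing edge bisection by other subdivisions lowers the rate from $2$ to $\beta$.

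Two questions remain open. We have located $\beta$ only within the bounds (3). For the unpenalized matrix $B_\omega+\rho E$, we have proved the lower bound but no matching upper bound.
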